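# Tight Obstacle Avoidance between Polytopes with One Polynomial: Logarithmic Degree for Strict Semialgebraic Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum distance between polytopes is implicit and nonsmooth, so it cannot serve directly as a smooth control barrier function (CBF). A polynomial that approximates it within $\delta$ needs degree of order $1/\delta$. We show that a barrier function needs exponentially less. Suppose that a Lipschitz semialgebraic barrier is strict, meaning that some admissible input points inward at each boundary state. Then, on a compact state set, it can be replaced by one polynomial CBF of degree $O(\log(1/\delta))$ that respects the same input bounds and gives up only a $\delta$-layer of the safe set. For polynomial dynamics, the sum-of-squares certificates have the same order of degree. For polytopes with polynomial kinematics, the degree is nearly linear in the number of collision pairs and does not otherwise depend on the state dimension. The logarithm is necessary for every pair of freely translating polytopes. In contrast, making the dual variables polynomial can require degree $\Omega(\log^2(1/\delta))$.

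## I. INTRODUCTION

### A. Motivation

Tight maneuvers require the true shape of a robot, while most tools for safety-critical control require an explicit smooth barrier. Thirugnanam, Zeng and Sreenath [1] keep the true shape by placing derivatives of dual variables inside a quadratic program (QP). They describe a trade-off between this implicit formulation and explicit but conservative ones. In this paper, we determine the price of an explicit formulation, measured by the degree of a polynomial CBF that is conservative by at most $\delta$.

### B. Related Work

*1) Control Barrier Functions:* Smooth CBFs lead to QP safety filters [2], and nonsmooth CBFs (NCBFs) allow safe sets with corners [3]. Polynomial barriers are of special interest because sum-of-squares (SOS) programs can search for them and verify them [4], [5]. Existence proofs typically use density of polynomials, as in [6]. Smoothing a Lipschitz barrier and applying Jackson's theorem gives degree $O(1/\delta)$. The rates in [7] for related moment-SOS hierarchies are also at best polynomial. We know of no earlier logarithmic bound for general nonsmooth safe sets.

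*2) Obstacle Avoidance between Polytopes:* The approach of [1] has been extended to strongly convex regions [8], and signed distances are treated in [9]. These barriers remain implicit. Explicit alternatives use exponential smoothing [10] or Bernstein polynomial approximations [11]. Dai et al. [12] certify collision-free regions with separating planes that depend polynomially on the configuration, and prove that a sufficiently high degree always works.

*3) Rational Approximation:* Newman [13] constructed efficient rational approximations of the sign function. Beigel, Reingold and Spielman [14] cleared their denominators to represent intersections of half-spaces by the sign of one polynomial. Sherstov [15] proved matching lower bounds. We use all three ideas. Newman-type constructions also appear in approximation along algebraic singular curves [16] and in degree bounds for Putinar certificates [17].

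A sign representation alone is not a CBF, because the normals of its zero set may point in directions that no input can follow. Our main work is to control these normals without increasing the order of the degree.

### C. Contributions

All upper bounds below hold on a compact state set.

- Every strict Lipschitz semialgebraic NCBF has a $\delta$-tight polynomial replacement of degree $O(\log(1/\delta))$. Under a feasibility assumption of the type used in [1], degree $O(\log^2(1/\delta))$ suffices without strictness (Thm. 2).
- For polytopes with polynomial kinematics, one polynomial handles all collision pairs, with degree nearly linear in their number (Thm. 3).
- For strict barriers and polynomial dynamics, the bilinear SOS barrier program, with products of constraints allowed, is feasible at degree $O(\log(1/\delta))$ (Thm. 4).
- Logarithmic degree is necessary for every pair of freely translating polytopes. For a box and a rotating tetrahedron, polynomial dual variables need degree $\Omega(\log^2(1/\delta))$ (Thm. 5).

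## II. BACKGROUND

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U. \tag{1}$$
Here $f,g$ are locally Lipschitz on $\mathbb R^n$, $\mathcal X$ is compact and semialgebraic, and $\mathcal U$ is compact and convex. We write $\mathbb B$ for the closed unit ball. Positive constants $c,C$ may change between lines and never depend on $\delta$. The degree of a rational function is the larger of the degrees of its numerator and denominator.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. This class is closed under quantifiers, and hence under minimization [18].

### A. Nonsmooth Control Barrier Functions

Let $h:\mathbb R^n\to\mathbb R$ be Lipschitz. Local Lipschitz continuity is enough below, since McShane's extension from a ball preserves semialgebraicity. The Clarke gradient $\partial h$ is upper semi-continuous with compact convex values [19]. Define
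$$\partial_\delta h(x)=\operatorname{co}\bigcup_{|y-x|\le\delta}\partial h(y),\qquad 
\dot h(x,u)=\min_{\xi\in\partial h(x)}\xi\cdot(f(x)+g(x)u).$$
We call $h$ a *strict* NCBF, or a strict CBF if it is smooth, when
$$\max_{u\in\mathcal U}\dot h(x,u)>0\quad\text{for all }x\in\mathcal X\text{ with }h(x)=0. \tag{2}$$
A function $B$ is *$\delta$-tight* for $h$ if, on $\mathcal X$,
$$h\ge\delta\ \Rightarrow\ B>0,\qquad h\le0\ \Rightarrow\ B<0. \tag{3}$$

If $B$ is a strict CBF, compactness gives an $\alpha>0$ for which the filter
$$\min_{u\in\mathcal U}|u-u^{nom}|^2\quad\text{s.t.}\quad\dot B(x,u)\ge-\alpha B(x) \tag{4}$$
is feasible on $\mathcal X\cap\{B\ge0\}$. A trajectory that obeys this constraint and starts with $B>0$ keeps $B>0$ while it remains in $\mathcal X$. Under (3), it also keeps $h>0$.

### B. Minimum Distance between Polytopes

Each robot or obstacle is a finite union of simplices in $\mathbb R^l$. We assume that the vertices are polynomials in $x$ of degree at most $k$, and we scale lengths so that they lie in $\mathbb B$ for $x\in\mathcal X$. A rigid body described by its position and rotation matrix has $k=1$.

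Let $s$ be the number of pairs of simplices to be kept apart. A *material pair* consists of one point in each simplex of such a pair, with fixed barycentric coordinates. If $w(x)$ denotes the difference of these two points, the minimum distance is
$$d(x)=\min_w|w(x)|.$$
We will use Danskin's formula: the Clarke gradient of a minimum of a compact $C^1$ family is the convex hull of the active gradients [19, Sec. 2.8].

### C. Results from the Literature

**(R1) Resolution of singularities** [20]. For a nonzero real polynomial $\Delta$, there is a proper birational morphism from a smooth real variety to affine space that is an isomorphism over $\{\Delta\ne0\}$. At each real point of the variety, $\Delta$ is a unit times a monomial in a regular system of parameters. These parameters are rational functions of the original variables.

**(R2) Abhyankar–Jung theorem** [21]. Let a monic polynomial have convergent power series in $\chi$ as coefficients. If its discriminant is a unit times a monomial, its roots are convergent complex power series in the $\chi_i^{1/\nu}$ for some integer $\nu$.

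**(R3) Trapezoidal rule** [22, Thm. 5.1]. Let a function be analytic in $|\operatorname{Im}t|<a$, tend uniformly to zero at infinity, and have $L^1$ norm at most $A$ on each horizontal line. The trapezoidal rule on $\mathbb R$ with step $1/N$ then has error at most $2A/(e^{2\pi aN}-1)$.

**(R4) Effective Positivstellensatz** [23]. Let $T$ consist of all sums of squares multiplied by products of the polynomials $c_i$, and sums of such terms. If $\phi>0$ on $\{c_i\ge0\ \forall i\}$, then $t\phi=1+t'$ for some $t,t'\in T$. The degrees in this identity are bounded in terms of the number of variables and the number and degrees of the polynomials, independently of their coefficients.

**(R5) Lower bounds.** A polynomial on $\{\pm1\}^{2N}$ whose sign is the conjunction of two $N$-bit majorities has degree $\Omega(\log N)$ [15, Thm. 1.10]. A rational function of degree $D\ge5$ differs from $|t|$ by at least $\frac12e^{-9\sqrt D}$ somewhere on $[-1,1]$ [13].

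## III. POLYNOMIAL CBFS FOR POLYTOPES

### A. Approximating the Boundary

Approximating $h$ itself within $\delta$ is too expensive, as (R5) shows even for rational functions. We instead smooth $h$ and saturate it outside a layer of width $\delta$. The result only needs to be approximated to a fixed accuracy, together with its scaled gradient. Clearing the denominator then changes neither the zero set nor its normals.

**Lemma 1.** Let $h$ be $L$-Lipschitz and semialgebraic, and let
$$H_\lambda(x)=\sup_z\inf_y\Big[h(y)+\frac{|z-y|^2}{4\lambda}-\frac{|x-z|^2}{2\lambda}\Big].$$
Then $H_\lambda$ is semialgebraic in $(x,\lambda)$, $|H_\lambda-h|\le L^2\lambda$, $\nabla H_\lambda$ is $(1/\lambda)$-Lipschitz, and $\nabla H_\lambda(x)\in\partial_{3L\lambda}h(x)$.

*Proof.* This is the Lasry–Lions regularization, whose gradient is $(1/\lambda)$-Lipschitz [24]. The infimum lowers $h$ by at most $L^2\lambda$ and gives an $L$-Lipschitz function $h_\lambda$. The supremum raises $h_\lambda$ by at most $L^2\lambda/2$.

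At a maximizer $z$, we have $\nabla H_\lambda(x)=(z-x)/\lambda\in\partial h_\lambda(z)$. By Danskin's formula, this is a convex combination of vectors $(z-y)/(2\lambda)\in\partial h(y)$, with $y$ a minimizer. All these vectors have norm at most $L$, so $|y-x|\le3L\lambda$. ∎

We state Newman's construction through polynomial inequalities, which will later yield SOS certificates.

**Lemma 2.** Let $M\ge1$ be an integer, $0<\sigma<1$, and $\gamma=100M9^{-M}$. There is a rational function $\rho$ with positive denominator and degree at most $CM(M+\log(1/\sigma))$ such that $z=\rho(t)$ and $z'=\rho'(t)$ satisfy, for all real $t$,
$$\begin{gathered}z^2\le1,\qquad tz\ge0,\qquad (tz')^2\le(32M)^2,\\
t^2\big[(1-z^2)^2+(tz')^2\big]\le\gamma^2\big[t^2+\sigma^2(1+t^4)\big].\end{gathered}\tag{5}$$
Any triple satisfying (5) with $\sigma\le|t|\le1/\sigma$ has $|z-\operatorname{sgn}t|\le2\gamma$ and $|tz'|\le2\gamma$.

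*Proof.* Put $\sigma'=9^{-M}\sigma$, $J=\lceil\log_2(1/\sigma')\rceil$, and
$$\beta(t)=\prod_{|j|\le J}\frac{2^j-t}{2^j+t},\qquad\rho=\frac{1-\beta^{2M}}{1+\beta^{2M}}.$$
The function $\rho$ is odd. After clearing fractions, its denominator is a sum of two squares with no common zero.

For $t>0$, we have $|\beta|\le1$ and $|t\beta'|\le\sum_j2^{j+1}t/(2^j+t)^2\le8$. Hence $0\le\rho\le1$, $1-\rho\le2\beta^{2M}$, and $|t\rho'|\le32M|\beta|^{2M-1}$. This gives the first three inequalities.

On $[\sigma',1/\sigma']$, one factor of $\beta$ has modulus at most $1/3$, so the bracket on the left of the last inequality is at most $\gamma^2$. For other $t>0$, the bracket is at most $(33M)^2$ and $t^2\le\sigma'^2(1+t^4)$. This proves (5).

For the final claim, $\sigma^2(1+t^4)\le2t^2$ in the stated range, so the bracket is at most $3\gamma^2$. ∎

**Lemma 3.** Let $F_\delta:\mathbb R^m\to[0,2]$, $0<\delta\le1$, be semialgebraic jointly in $(y,\delta)$. Suppose that $|\nabla F_\delta|\le C/\delta$ and that $\nabla F_\delta$ is $(C/\delta^2)$-Lipschitz. Let $K$ be compact. There is a $\delta_0>0$ such that, for all $\delta\le\delta_0$ and $0<\varepsilon\le1/2$, some rational function $r$ with everywhere positive denominator satisfies
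$$|r-F_\delta|+\delta|\nabla r-\nabla F_\delta|\le\varepsilon\ \text{ on }K,\qquad
\deg r\le C\log\frac1\varepsilon\,\log\frac1{\varepsilon\delta}.$$

*Proof.* See Appendix A. ∎

We can now state the geometric result, which does not involve the dynamics.

**Theorem 1.** Let $h_0:\mathbb R^m\to\mathbb R$ be Lipschitz and semialgebraic, and let $K$ be compact. Let $V_1,\dots,V_s$ be polynomial maps of degree at most $k$ that send $\mathcal X$ into $K$, and put $h=\min_jh_0\circ V_j$. For all $\delta,\kappa\in(0,1/2]$, there is a polynomial $B$, $\delta$-tight for $h$, with
$$\deg B\le C\,k\,s\,\log\frac s\kappa\,\log\frac s{\kappa\delta}, \tag{6}$$
where $C$ depends only on $h_0$ and $K$. At every zero $x\in\mathcal X$ of $B$,
$$\nabla B(x)=\omega\sum_jDV_j(x)^{T}(\theta_j\xi_j+\zeta_j). \tag{7}$$
Here $\omega>0$, $\xi_j\in\partial_\delta h_0(V_j(x))$, $\sum_j|\zeta_j|\le\kappa$, and $\theta$ is a probability vector supported on the indices with $h_0(V_j(x))<\delta$.

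*Proof.* Define the nonincreasing $C^{1,1}$ function
$$\psi(t)=\begin{cases}2,&t\le0,\\2-4t^2,&0\le t\le\frac12,\\4(1-t)^2,&\frac12\le t\le1,\\0,&t\ge1.\end{cases}$$
It satisfies $|\psi'|\ge\psi$ wherever $\psi\le3/2$.

Let $L\ge1$ be a Lipschitz constant of $h_0$. Lem. 1 with $\lambda=\delta/(4L^2)$ gives a function $H$ with $|H-h_0|\le\delta/4$ and $\nabla H\in\partial_\delta h_0$. Set $F_\delta=\psi(2H/\delta-1/2)$. Then $F_\delta=2$ where $h_0\le0$, and both $\psi$ and $\psi'$ vanish where $h_0\ge\delta$.

The conclusions for a smaller $\delta$ imply those for a larger one, so we may assume $\delta\le\delta_0$. Apply Lem. 3 with $\varepsilon=\kappa/(2s)$, and let
$$b=1-\sum_jr\circ V_j.$$
Let $B$ be $b$ times the product of the $s$ positive denominators. Then (6) holds. Since $b$ is within $1/4$ of $1-\sum_jF_\delta\circ V_j$, so does (3).

At a zero of $b$, the sum $\sum_jF_\delta(V_j)$ lies in $[3/4,5/4]$. Writing $\psi'_j$ for the corresponding values of $\psi'$, we obtain $\sum_j2|\psi_j'|\ge3/2$. Moreover,
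$$\delta\nabla b=\sum_jDV_j^T\big(2|\psi'_j|\nabla H(V_j)+\zeta'_j\big),\qquad|\zeta'_j|\le\varepsilon.$$
Dividing by $\sum_j2|\psi'_j|$ gives (7), because $\nabla B$ is a positive multiple of $\nabla b$ at a zero. ∎

### B. Safety-Critical Control

**Theorem 2.** Let $h$ be Lipschitz and semialgebraic, and let $\delta>0$ be sufficiently small.

(a) If $h$ is a strict NCBF for (1), there is a strict polynomial CBF $B$ that is $\delta$-tight for $h$ and has degree at most $C\log(1/\delta)$. One polynomial feedback $u_0:\mathcal X\to\mathcal U$, independent of $\delta$, gives $\dot B(x,u_0(x))>0$ on $\mathcal X\cap\{B=0\}$.

(b) Suppose instead that $\max_u\dot h\ge-\alpha_0h$ on $\mathcal X\cap\{-\epsilon<h<0\}$ for some $\alpha_0,\epsilon>0$. Then there is a strict polynomial CBF that is $\delta$-tight for $h+\delta$ and has degree at most $C\log^2(1/\delta)$.

*Proof.* (a) The function $\dot h$ is lower semi-continuous, and it is concave and uniformly Lipschitz in $u$. A partition of unity therefore gives a continuous $u_0:\mathcal X\to\mathcal U$ with $\dot h(x,u_0(x))\ge c$ on $\mathcal X\cap\{h=0\}$. Contract $u_0$ slightly toward a relative interior point of $\mathcal U$ and apply the Weierstrass theorem in the affine hull of $\mathcal U$. This makes $u_0$ polynomial, with a smaller $c$.

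Put $f_0=f+gu_0$. By upper semi-continuity and compactness, for small $\delta$,
$$\xi\cdot f_0(x)\ge c/2\quad\text{whenever }x\in\mathcal X,\ |h(x)|\le\delta,\ \xi\in\partial_\delta h(x).$$
Apply Thm. 1 with $s=1$, $V_1(x)=x$, and a fixed $\kappa$ satisfying $\kappa\max_{\mathcal X}|f_0|<c/2$. Zeros of $B$ have $0<h<\delta$, so (7) gives $\nabla B\cdot f_0>0$ there.

(b) Given $\eta>0$, consider the radii $\delta'\in(0,\eta]$ with the following property: for every $x\in\mathcal X$ there is an $x'\in\mathcal X$ with
$$|x-x'|\le\eta,\qquad\partial_{\delta'}h(x)\subset\partial h(x')+\eta\mathbb B. \tag{8}$$
Such radii exist by upper semi-continuity and a finite cover of $\mathcal X$. Their supremum is a positive semialgebraic function of $\eta$, so $\delta'=\eta^C$ works for small $\eta$ [18, Sec. 2.6].

Take $\eta=c_1\delta$ with $c_1$ small. Apply Thm. 1 with $h_0(y,t)=h(y)+t$, $V_1(x)=(x,\delta)$, tolerance $\delta'$, and $\kappa=\eta$. The degree and tightness claims follow.

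At a zero $x$ of $B$, we have $-\delta<h(x)<-\delta+\delta'$. The point $x'$ in (8) therefore satisfies $-\epsilon<h(x')<-\delta/2$. Choose $u$ with $\dot h(x',u)\ge\alpha_0\delta/2$. By (7) and (8), $\dot B(x,u)/\omega\ge\alpha_0\delta/2-C\eta>0$. ∎

**Remark 1.** Part (a) applies to every closed semialgebraic set that some continuous feedback keeps invariant under all disturbances of size $c$. To see this, let $f_0$ be the closed-loop field and $h$ the signed distance, positive inside the set. Near a boundary point $x_0$, all constant velocities in $f_0(x_0)+(c/2)\mathbb B$ preserve the set. Hence $h(x+tf_0(x_0))\ge h(x)+ct/2$ for $x$ near $x_0$ and small $t>0$, which implies (2).

**Remark 2.** With $h=d^2-\epsilon_1^2$, part (b) assumes that the barrier inequality is feasible inside the safety margin $\epsilon_1$, as in [1, Thm. 1] with a linear gain. For $\delta\le\epsilon_1^2$, the set $\mathcal X\cap\{B\ge0\}$ contains every state with $d\ge\epsilon_1$ and no colliding state.

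For polytopes, the constant can be made independent of the scene. For a velocity $v\in\mathbb R^n$, let $\|v\|_x$ be the largest speed that it gives to a vertex.

**Theorem 3.** In the setting of Sec. II-B, let $\delta,\kappa\in(0,1/2]$. There is a polynomial $B$ that is $\delta$-tight for $d$ and satisfies (6) with $C$ depending only on $l$. At every zero $x\in\mathcal X$ of $B$, we have $\nabla B(x)\cdot v>0$ for each $v$ such that
$$\nabla|w|(x)\cdot v>\kappa\|v\|_x\quad\text{for all material pairs with }|w(x)|\le(1+\kappa)d(x). \tag{9}$$
In particular, $B$ is a strict CBF for every system (1) that has an admissible velocity satisfying (9) wherever $0<d<\delta$.

*Proof.* Let $d_0(y)$ be the distance between two simplices with vertex list $y\in\mathbb R^{2l(l+1)}$, and let $y_j(x)$ be the vertex list of pair $j$. Apply Thm. 1 to
$$h_0(y,t)=d_0(y)-t,\qquad V_j(x)=(y_j(x),\delta/2),$$
with parameters $\delta'=c_1\kappa\delta$ and $\kappa'=c_1\kappa$, where $c_1\le1/8$. Both $h_0$ and $K$ depend only on $l$. This gives the degree bound and tightness.

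At a zero $x$, we have $d(x)>\delta/2$, and $d_0(y_j)<\delta/2+\delta'$ whenever $\theta_j>0$. By Danskin's formula, the $y$-part of $\xi_j$ is a convex combination of gradients $\nabla_y|w|(y)$, where $|y-y_j|\le\delta'$ and $w$ is a closest pair at $y$.

Each $w$ is linear in $y$ with norm at most $\sqrt2$. Therefore
$$|w(y_j)|\le\delta/2+4\delta'\le(1+\kappa)d(x),$$
and the gradients of $|w|$ at $y$ and $y_j$ differ by at most $C\delta'/\delta$. By (7), $\nabla B\cdot v/\omega$ is within $Cc_1\kappa\|v\|_x$ of a convex combination of the rates in (9). Choose $c_1$ with $Cc_1\le1$. ∎

### C. Sum-of-Squares Formulation

A barrier of low degree could still need a certificate of high degree. We show that this does not happen here.

For a basic closed set $Y=\{c_i\ge0\ \forall i\}$, let $T_D(Y)$ be the elements of the cone $T$ in (R4) whose terms have degree at most $D$. Membership is a semidefinite feasibility problem. For a finite union of basic closed sets, we require membership for every piece. Every closed semialgebraic set is such a union [18, Thm. 2.7.2]. Fix descriptions of this form for $\mathcal X_-=\mathcal X\cap\{h\le0\}$ and for $\{(x,\delta):x\in\mathcal X,\ h(x)\ge\delta\}$. Denote the slices of the latter by $\mathcal X_\delta$.

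**Theorem 4.** In Thm. 2(a), suppose that $f,g$ are polynomial and $\mathcal X$ is basic closed. Then there are polynomials $B,\lambda$ of degree at most $D=C\log(1/\delta)$ with
$$\begin{gathered}B-1\in T_D(\mathcal X_\delta),\qquad -B-1\in T_D(\mathcal X_-),\\
\nabla B\cdot(f+gu_0)+\lambda B-1\in T_D(\mathcal X).\end{gathered}\tag{10}$$

*Proof.* See Appendix B. ∎

Thus the layer that program (10) must give up at degree $D$ has width $O(e^{-cD})$.

## IV. EXAMPLES

### A. Freely Moving Polytopes and the Sofa

Consider any number of rigid convex polytopes, with all pairs of simplices from different bodies to be kept apart. Assume that body $i$ contains a ball of radius $\varrho$ about its reference point $o_i$. The inputs are the linear and angular velocities, and $\mathcal U$ is a neighborhood of zero.

Take $\kappa=\varrho^2/8$, and translate the bodies with $\dot o_i=t\,o_i$ for a small $t>0$. All vertex speeds are at most $t$. Let $w$ be a pair in (9), pointing from body $j$ to body $i$, and let $a$ be the unit direction of the shortest such vector between these bodies. Then
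$$a\cdot w\ge d(x)\ge\frac{|w|}{1+\kappa},\qquad a\cdot(o_i-o_j)\ge2\varrho.$$
The first inequality gives $\big|w/|w|-a\big|\le\sqrt{2\kappa}$. The pair therefore separates at rate at least $t(2\varrho-2\sqrt{2\kappa})=t\varrho>\kappa t$. By Thm. 3, this system has a $\delta$-tight strict polynomial CBF of degree at most
$$C\,s\,\log\frac{2s}{\varrho}\,\log\frac{2s}{\varrho\delta}.$$

The sofa scene of [1] has $s=24$ pairs of triangles, and $k=1$ in the coordinates $(z_1,z_2,\cos\theta,\sin\theta)$. Its unicycle dynamics need not satisfy (9) everywhere. However, $u=0$ is feasible for (4) whenever $B\ge0$, so Thm. 3 still gives a safe filter with one barrier constraint. On its boundary, this filter admits every input satisfying (9).

### B. Lower Bounds

**Theorem 5.** (a) Let $P,Q\subset\mathbb R^l$, $l\ge2$, be any convex polytopes with nonempty interiors. Let $d(x)=\operatorname{dist}(P+x,Q)$, and let $\mathcal X$ contain a neighborhood of $Q-P$. Every polynomial that is $\delta$-tight for $d$ has degree $\Omega(\log(1/\delta))$.

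(b) There are a box and a tetrahedron in $\mathbb R^3$ and, for each small $\delta$, a rigid motion with clearance at least $\delta$, with the following property. Any strictly separating plane along this motion whose normal is polynomial in the pose has degree $\Omega(\log^2(1/\delta))$.

*Proof.* (a) Cut $Q-P$ by a two-dimensional plane through an interior point. Near a vertex of the resulting polygon, choose affine coordinates $(t_1,t_2)\in[-1,1]^2$ in which the polygon is $\{t_1\le0,\ t_2\le0\}$. Both inequalities come from facets of $Q-P$, so $d\ge c\max(t_1,t_2)$.

Let $N$ be the largest odd integer at most $c/\delta$. Substitute for $t_1,t_2$ the averages of two groups of $N$ variables in $\{\pm1\}$. By (3), the resulting polynomial is negative when both averages are negative, and positive otherwise. The claim follows from (R5).

(b) Let $Q=[-1,0]^2\times[-2,2]$. Let $P$ have vertices $(0,0,\pm1)$, $(2,1,0)$ and $(1,2,0)$. For $|t|\le1/12$, put $\varphi=2\arctan t$ and $q=\sqrt2\sin\varphi$, so that $|q|<1/4$.

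Rotate $P$ about the axis $(1,-1,0)$ so that $(0,0,1)$ goes to $(q/2,q/2,\cos\varphi)$. Then translate it by $(\delta-q/2,\delta+q/2,0)$. The first two vertices become
$$(\delta,\ \delta+q,\ \cos\varphi),\qquad(\delta-q,\ \delta,\ -\cos\varphi).$$
The other two vertices have first and second coordinates above $\delta$. Thus all vertices have second coordinate at least $\delta$ when $q\ge0$, and first coordinate at least $\delta$ when $q\le0$. The clearance is therefore at least $\delta$.

Let $a$ be a separating normal pointing toward $P$, and write $a_i^-=\max(-a_i,0)$. The maximum of $a\cdot y$ on $Q$ is $a_1^-+a_2^-+2|a_3|$. The two displayed vertices give
$$(a_1+a_2)\delta+a_2q>a_1^-+a_2^-,\qquad(a_1+a_2)\delta-a_1q>a_1^-+a_2^-.$$
Hence $(a_1+a_2)\delta>|a_1q|$ for $q\ge0$, and $(a_1+a_2)\delta>|a_2q|$ for $q\le0$. Since $|q|\ge2|t|$,
$$\Big|\,t\,\frac{a_2-a_1}{a_1+a_2}-|t|\,\Big|\le\delta.$$
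If $a$ has degree $D$ in the position and rotation entries, the rational function on the left has degree at most $2D+1$ in $t$. Rescale $t$ and apply (R5). ∎

### C. Discussions

*1) Optimal degree:* By Sec. IV-A and Thm. 5(a), the least degree of a $\delta$-tight polynomial CBF is $\Theta(\log(1/\delta))$ for every pair of freely moving convex polytopes with nonempty interiors and $l\ge2$. We do not know whether Thm. 2(b), or the dependence of (6) on $s$ and $\kappa$, is optimal.

*2) Barriers versus dual variables:* The normal of the separating plane is a fixed linear function of the box's dual variables in [1]. Thm. 5(b) therefore shows that substituting polynomials for these variables cannot reach the optimal order. The same lower bound applies to the polynomial planes of [12].

*3) Limitations:* Our constants come from (R1) and (R4), and we have not estimated them. The coefficients of $B$ and the gain $\alpha$ in (4) may grow as $\delta$ decreases, so we make no claim about numerical conditioning or computation time. Program (10) is convex only after fixing $B$ or $\lambda$. The results do not exclude deadlocks.

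## V. CONCLUSION

We have shown that, on compact state sets, strict Lipschitz semialgebraic barriers can be replaced by polynomial CBFs whose conservatism decreases exponentially with the degree. For polynomial dynamics, the same holds for their SOS certificates. This rate is optimal for freely moving polytopes. Well-conditioned representations of these polynomials remain a topic for further work.

## APPENDIX

### A. Proof of Lemma 3

We first find formulas for $F_\delta$ away from an algebraic hypersurface. We then approximate these formulas and select the correct one with $\rho$. Finally, we remove the exceptional hypersurface by averaging over symmetric translations.

*1) Local formulas.* Regard $F$ as a function of $(y,\delta)$, extended by zero to $\mathbb R^{m+1}$. Put $K'=K+\mathbb B$, and let $\Omega$ be an open ball containing $K'\times[0,1]$.

We claim that there is a finite set $\mathcal P$ of nonzero polynomials with the following property. On each nonempty cell
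$$\Omega_S=\Omega\cap\{\operatorname{sgn}p=S_p\ \ \forall p\in\mathcal P\},\qquad S\in\{\pm1\}^{\mathcal P},$$
we have
$$F=\Phi\big(v_1^{1/\nu},\dots,v_{m+1}^{1/\nu}\big),\qquad v_i=\frac{p_i^2}{p_i^2+q_i^2},\qquad v_i^{1/\nu}\le b_0. \tag{11}$$
Here $p_i,q_i\in\mathcal P$, and $\Phi$ is a real power series converging absolutely on the polydisc of radius $2b_0$. All these data may depend on $S$.

Since $F$ is semialgebraic, there are nonzero polynomials $p_0,\Delta$ such that, off $\{\Delta=0\}$, $F$ is continuous and $p_0F$ is a root of a monic squarefree polynomial $G$ with polynomial coefficients. We may assume that $p_0\operatorname{disc}G$ divides $\Delta$.

Apply (R1). At a real point of the resolution, with local parameters $\chi_i=p_i/q_i$, both $p_0$ and $\operatorname{disc}G$ are units times monomials. Fix an orthant. By (R2), after a substitution $\chi_i=\pm t_i^{\nu'}$, the roots of $G$ are convergent series in $t$. They are distinct on a small open positive cube. By continuity and connectedness, $p_0F$ equals one of them there, and that series is real.

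Since $F$ is bounded, this series is divisible by the monomial part of $p_0$. Indeed, if $t_i$ divides that monomial, the series vanishes on an open part of $\{t_i=0\}$ and so is divisible by $t_i$. We can cancel this factor and repeat. Thus $F$ is a convergent series in $t$.

With $\nu=2\nu'$, we have $t_i=v_i^{1/\nu}(1-v_i)^{-1/\nu}$. This gives (11) on each orthant of a small semialgebraic neighborhood. By properness, finitely many such neighborhoods cover the preimage of $\overline\Omega$. Let $\mathcal P$ contain $\Delta$, all $p_i,q_i$, and polynomials defining the images of these neighborhoods. Each cell lies in one image and one orthant, which proves the claim.

*2) Approximating the formulas.* For $0<\beta<1$,
$$v^\beta=\frac{\sin\pi\beta}{\pi}\int_{\mathbb R}\frac{e^{\beta t}v}{v+e^t}\,dt.$$
We discretize this integral in the classical way [22]. For complex $v$ with $0<|v|\le2$ and $|\arg v|\le\pi/4$, the integrand is analytic and bounded by $Ce^{-c|\operatorname{Re}t|}$ on $|\operatorname{Im}t|\le\pi/4$. Use (R3) with step $1/N$ and truncate to $|t|\le N$. The result is a rational function of degree $O(N^2)$, with negative poles and error $Ce^{-cN}$. Cauchy's estimate on the disc of radius $v/2$ gives the same bound for $v$ times the derivative of the error on $(0,1]$.

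Group the terms of (11) by their exponents modulo $\nu$:
$$\Phi(v^{1/\nu})=\sum_{j\in\{0,\dots,\nu-1\}^{m+1}}v^{j/\nu}\,\Phi_j(v).$$
Replace the fractional powers as above, with $CN$ in place of $N$. Replace each $\Phi_j$ by its Taylor polynomial of degree $CN$. This gives a rational function $\Psi_S$ of degree $O(N^2)$. Measured by $|\cdot|+\sum_i|v_i\partial_i\cdot|$, its error is at most $e^{-N}$ on the range in (11), and its size is at most $e^{CN}$ on $[0,1]^{m+1}$.

Now fix $\delta$, so that all gradients are taken in $y$. Put
$$\tau=\delta e^{-N/2},\qquad\sigma=\tau^{C_0},\qquad\Lambda=\sum_{p\in\mathcal P}\frac{|\nabla p|}{|p|},$$
where $C_0$ is chosen in Step 4. Call a point of $K'$ *regular* if $\sigma\le|p|\le1/\sigma$ there for all $p\in\mathcal P$.

Define $F_S$ by evaluating $\Psi_S$ at $\tilde v_i=p_i^2/(p_i^2+q_i^2+\eta)$, with $\eta>0$. For empty cells, set $F_S=0$. The denominator of $F_S$ is positive, and $|\nabla\tilde v_i|\le C\tilde v_i\Lambda$. Hence, wherever no $p$ vanishes,
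$$|F_S|\le e^{C_1N},\qquad|\nabla F_S|\le e^{C_1N}\Lambda.$$
The regular points in a cell form a compact set, on which $\tilde v\to v$ with first derivatives as $\eta\to0$. For small enough $\eta$, we therefore have $|F_S-F_\delta|\le Ce^{-N}$ and $|\nabla(F_S-F_\delta)|\le Ce^{-N}(1+\Lambda)$ there. The choice of $\eta$ does not affect the degree.

*3) Selecting the cell.* Choose an integer $M=O(N)$ with $M4^{-M}e^{C_1N}\le e^{-N}$. Take $\rho$ from Lem. 2 and set
$$R=\sum_SF_S\prod_{p\in\mathcal P}\frac{1+S_p\,\rho(p)}2.$$
By (5), wherever no $p$ vanishes,
$$|R|\le Ce^{C_1N},\qquad|\nabla R|\le CMe^{C_1N}\Lambda. \tag{12}$$
At a regular point, the product for the correct cell is within $C\gamma$ of one, and the other products are at most $C\gamma$. All products have gradient at most $C\gamma\Lambda$. Thus, at regular points,
$$|R-F_\delta|\le Ce^{-N},\qquad|\nabla(R-F_\delta)|\le Ce^{-N}(1+\Lambda). \tag{13}$$

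*4) Averaging over translations.* Fix a finite symmetric set $A\subset\mathbb B$ on which no nonzero polynomial of degree at most $2\sum_p\deg p$ vanishes identically. For $a\in A$, define
$$P_a(y)=\prod_{p\in\mathcal P}p(y+\tau a)\,p(y-\tau a),\qquad W_a=\frac{P_a^{2M}}{\sum_{a'}P_{a'}^{2M}},$$
and let
$$r(y)=\sum_{a\in A}W_a(y)\,R(y+\tau a). \tag{14}$$

Write $\|p\|_y=\max_{|a|\le1}|p(y+\tau a)|$. Some coefficient of top degree in $y$ of each $p$ is a nonzero polynomial in $\delta$. It has modulus at least $\delta^C$ for $\delta\le\delta_0$. Equivalence of norms on polynomials of bounded degree gives
$$\|p\|_y\ge\tau^C,\qquad|\nabla p(y\pm\tau a)|\le\frac C\tau\|p\|_y,\qquad\max_{a\in A}|P_a(y)|\ge c\prod_p\|p\|_y^2.$$
The last bound follows by compactness of the unit spheres, since a product of nonzero polynomials is nonzero. In particular, the denominator of $W_a$ is everywhere positive.

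Let $\vartheta_a=|P_a|/\max_{a'}|P_{a'}|$. These bounds imply
$$\begin{gathered}|p(y+\tau a)|\ge c\,\vartheta_a\|p\|_y,\qquad\Lambda(y+\tau a)\le\frac C{\tau\vartheta_a},\\
W_a\le\vartheta_a^{2M},\qquad|\nabla W_a|\le\frac{CM}\tau\vartheta_a^{2M-1}.\end{gathered}\tag{15}$$

For $y\in K$, compare $r$ with $\bar F(y)=\sum_aW_a(y)F_\delta(y+\tau a)$ term by term.

- If $\vartheta_a\ge1/2$, then $y+\tau a$ is regular for a sufficiently large fixed $C_0$, and (13) applies.
- If $0<\vartheta_a<1/2$, then (12) and (15) bound both terms, and $\tau$ times their gradients, by $CM4^{-M}e^{C_1N}$.
- If $\vartheta_a=0$, both terms and their gradients vanish.

Consequently,
$$|r-\bar F|+\tau|\nabla(r-\bar F)|\le CNe^{-N}.$$

Since $W_a=W_{-a}$, we have $\bar F-F_\delta=\sum_aW_aE_a$, where
$$E_a(y)=\tfrac12\big[F_\delta(y+\tau a)+F_\delta(y-\tau a)\big]-F_\delta(y).$$
The first-order terms cancel, so $|E_a|\le C\tau^2/\delta^2$ and $|\nabla E_a|\le C\tau/\delta^2$. Together with (15), this gives
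$$|\bar F-F_\delta|+\delta|\nabla(\bar F-F_\delta)|\le CN\tau/\delta.$$

As $\tau=\delta e^{-N/2}$, the total error in the lemma is at most $CNe^{-N/2}$. This is at most $\varepsilon$ for some $N=O(\log(1/\varepsilon))$. The number of terms in (14) is fixed, so
$$\deg r=O\big(N^2+M(M+\log(1/\sigma))\big)=O\big(N(N+\log(1/\delta))\big).\qquad∎$$

### B. Proof of Theorem 4

We treat the values of $\rho$ and $\rho'$ as new variables, obtain certificates of bounded degree, and substitute back. Dots denote derivatives along $f_0=f+gu_0$.

*1) A problem of bounded degree.* In Thm. 2(a), $\kappa$ is fixed, and hence so are $N$ and $M$. Let $t_i(x)$ list the polynomials $p(x+\tau a)$ for $(p,a)\in\mathcal P\times A$. By (14), $1-r$ is a positive rational function of $x$ times $\mathcal B(x,z)$, evaluated at $z_i=\rho(t_i(x))$. Here $\mathcal B$ is a polynomial that is affine in each $z_i$. Its degree and number of variables are bounded independently of $\delta$. Define
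$$\mathcal B'=\nabla_x\mathcal B\cdot f_0+\sum_i\frac{\partial\mathcal B}{\partial z_i}\,z_i'\,\dot t_i.$$

The estimates in Appendix A and Thms. 1 and 2(a) are pointwise, and they use the values of $\rho,\rho'$ only through (5). So for *all* $(z,z')$ such that each $(t_i(x),z_i,z_i')$ satisfies (5), we have
$$\mathcal B>0\text{ on }\mathcal X_\delta,\qquad-\mathcal B>0\text{ on }\mathcal X_-,\qquad\mathcal B'>0\text{ on }\mathcal X\cap\{\mathcal B=0\}.$$

*2) Certificates.* Let $\Sigma$ denote the sums of squares. Let $\phi$ be one of these three polynomials, considered on one basic piece together with the constraints (5). By (R4), $t\phi=1+t'$ with $t,t'\in T$ of bounded degree. For $\pi=1+t+t'$, we get $\pi\phi=1+t'+t\phi^2$, and so $\pi^2\phi\in1+T$. Therefore
$$\big[1+(1+\phi^2)\pi^2\big]\phi\ \in\ 1+\phi+\phi^2+T\ \subset\ \tfrac34+T. \tag{16}$$
The multiplier on the left lies in $1+\Sigma$.

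*3) Substitution.* Scale the denominator $Z_0$ of $\rho$ so that $Z_0\ge1$. Nonnegative univariate polynomials are sums of squares, so $Z=\prod_iZ_0(t_i(x))\in1+\Sigma$. For the same reason, each inequality in (5) becomes a sum of squares after substituting $\rho,\rho'$ and multiplying by $Z_0^4$.

Put $B_0=Z\,\mathcal B(x,\rho(t(x)))$, a polynomial of degree $O(\log(1/\delta))$. After substitution, $Z\dot B_0=Z^2\mathcal B'+\dot ZB_0$. Substitute in each identity (16) and multiply by a sufficiently large fixed power of $Z$. Taking the product of the finitely many resulting multipliers gives one $\mu\in1+\Sigma$ with
$$\mu B_0\in c+T_D(\mathcal X_\delta),\qquad-\mu B_0\in c+T_D(\mathcal X_-),\qquad\mu\dot B_0\in c+T_D(\mathcal X)+B_0\,\mathbb R[x].$$
Here $c=3/4$, and all degrees are $O(\log(1/\delta))$.

Let $B=\mu B_0$. Then $\dot B=c+t+qB_0$ for some $t\in T_D(\mathcal X)$ and a polynomial $q$ of degree $O(\log(1/\delta))$. With $\lambda=q^2B_0/(2c)$,
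$$\dot B+\lambda B=\frac c2+t+\frac{(c+qB_0)^2}{2c}+\frac{(\mu-1)\,q^2B_0^2}{2c}.$$
The last two terms are sums of squares. Multiplying $B$ by $2/c$ and enlarging $D$ by a constant factor gives (10). ∎
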